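# Simpler Calibration Lower Bounds via Hidden Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster announces a probability ahead of each of $T$ bits. Its calibration error compares each announced value with the bits that followed it. Qiao and Valiant showed that an adversary can force an expected error of $\Omega(T^{0.528})$, the first improvement on the $\Omega(\sqrt T)$ bound given by fair coins.

We give a short proof of their theorem, with the slightly larger exponent $7/13$ and an oblivious adversary. The main step is an inequality, proved by a telescoping sum, that bounds the calibration error from below in terms of the distance between the predictions and the true biases of the bits. We apply it to a random sequence of biases due to Dagan et al., after perturbing each bias by an amount too small for the forecaster to learn. The proof uses no auxiliary game, no classification of epochs or predictions, and no concentration or anti-concentration bound. Its only outside tools are the inequalities of Jensen and Pinsker.

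## 1 Introduction

A forecaster is shown $T$ bits in succession and must announce, ahead of each one, a probability that it equals $1$. Suppose that the value $p$ is announced $n_p(T)$ times and that $m_p(T)$ of the corresponding bits are ones. The *calibration error* is

$$\mathrm{calerr}(T):=\sum_p |m_p(T)-p\cdot n_p(T)|.$$

When this is small, the announced probabilities can be read as frequencies.

Foster and Vohra [FV98] showed that a randomized forecaster can keep the expected error at $O(T^{2/3})$. For two decades, the best lower bound was the $\Omega(\sqrt T)$ obtained from fair coins. Qiao and Valiant [QV21, Theorem 1] then proved a lower bound of $\Omega(T^c/\sqrt{\log T})$, where

$$c=\frac{2\beta+1}{\alpha+2\beta+2}=0.5287\ldots,\qquad \alpha=\frac{\log 8}{\log 255},\qquad \beta=\frac{\log(9/2)}{\log 255}.$$

Larger exponents have since been found. The aim of this paper is to make the proof short.

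### 1.1 The Prediction Setting

At step $t=1,\dots,T$, the forecaster picks $p_t$ from a finite set $P\subset[0,1]$ of its choice, and the adversary simultaneously picks $b_t\in\{0,1\}$. Both may randomize and may use the earlier steps. Write

$$\Delta_p(t):=\sum_{u\le t:\ p_u=p}(b_u-p),\qquad\text{so that}\qquad \mathrm{calerr}(t)=\sum_{p\in P}|\Delta_p(t)|.$$

Our adversary draws a *bias sequence* $q=(q_1,\dots,q_T)$ from a finitely supported distribution on $[0,1]^T$. Given $q$, it draws the bits $b_t\sim\mathrm{Ber}(q_t)$ independently. The forecaster may know the distribution of $q$, but observes only the bits. Its *tracking error* is

$$\mathrm{trackerr}(T):=\sum_{t=1}^T|q_t-p_t|.$$

This adversary is oblivious: it ignores the predictions. We may therefore condition on the forecaster's private randomness, and we assume throughout that $p_t$ is a function of $b_1,\dots,b_{t-1}$.

### 1.2 Obstacles Against a Short Proof

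A prediction $p_t$ moves $\Delta_{p_t}$ by $q_t-p_t$ on average. One would like to argue that the tracking error is large, and that it turns into calibration error. Both claims can fail, for reasons already discussed in [QV21].

**Example 1 (Cover-up).** Let $q_t=1/3$ in the first half of the horizon and $q_t=2/3$ in the second. Always predicting $1/2$ gives tracking error $T/6$. The two halves cancel, however, and the expected calibration error is $O(\sqrt T)$.

**Example 2 (Truthful predictions).** A forecaster that knows $q_t$ can predict it exactly. Its tracking error is zero, and its calibration error consists entirely of sampling noise.

The second example accounts for much of the length of the original proof. Predictions far from $q_t$ are charged for their drift, and predictions near $q_t$ for their noise. The noise must be bounded from below on a set of steps that the forecaster selects adaptively. To do this, [QV21] sorts the epochs into four classes and combines early stopping, two martingale concentration arguments, and the Berry–Esseen theorem.

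### 1.3 Our Results

**Theorem 1.** *Let $T\ge1$ and $d=\lfloor\log_{18}T\rfloor$. There is an oblivious adversary against which every forecaster satisfies*

$$\mathbb E[\mathrm{calerr}(T)]\ \ge\ \frac1{34}\sqrt{\frac{(5/4)^d}{d+1}\cdot T}\ =\ \Omega(T^{7/13}).$$

Since $7/13=0.538\ldots>c$, this implies the theorem of Qiao and Valiant. The proof has one ingredient for each example.

**One-sided gains.** Error at $p$ can be covered up, on average, only if the bias crosses $p$. Suppose that, from any moment on, the bias has probability at least $\varepsilon$ of never dropping below its current value, and likewise of never rising above it. We show that the expected calibration error is then at least $\varepsilon/2$ times the expected tracking error.

**Hidden biases.** We add an independent perturbation $\pm1/(6\sqrt m)$ to the bias of each epoch of $m$ steps. Its sign cannot be learned reliably from $m$ bits, so every prediction is off by $\Omega(1/\sqrt m)$ in expectation. Each epoch then contributes $\Omega(\sqrt m)$ to the tracking error. This is as much as the sampling noise would have given, so the noise need not be analyzed.

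### 1.4 Related Work

The use of epochs, and the idea of *sidestepping* past errors so that they cannot be repaired, come from [QV21]. That paper studies sidestepping through a combinatorial game called Sign-Preservation.

The closest work, and the shortest earlier route to the theorem that we know, is the oblivious $\Omega(T^{0.54389})$ bound of Dagan, Daskalakis, Fishelson, Golowich, Kleinberg and Okoroafor [DDF+25, Section 6]. We take three things from it:

- Definition 2 is a version of their worst-case preservation probability.
- The sequence in Section 2.2, without its perturbation, is their random tree strategy written in base three.
- The idea of conditioning on past biases and crediting an error with its chance of survival is theirs.

Their reduction [DDF+25, Theorem 6.1] takes $s$ epochs in distinct cells of a grid of size $n$. It uses a potential lemma to obtain $\Omega(\min\{\varepsilon\sqrt{Ts},\,\varepsilon T/n\})$, where the two terms reflect noise and drift. This reduction is the part we simplify. Theorem 3 has no cells and treats near and far predictions alike, and Lemma 5 replaces the noise analysis with Le Cam's classical two-point argument (see [Tsy09, Chapter 2]).

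Three recent preprints reach larger exponents through more elaborate game strategies. Chen [Che26] obtains $0.5548$ using a variant of the same potential lemma. Zou [Zou26] and Noarov [Noa26] characterize the optimal exponent in terms of sign preservation. Zou shows that it exceeds $0.5711$, and Noarov places it between $0.58008$ and $0.60791$. Each also converts random sequences of cells into blocks of bits. We have not compared our argument with the full proofs of those conversions, where related devices may appear. We claim only a short complete proof, not a new bound.

### 1.5 Organization of the Paper

Section 2 states the reduction to tracking (Theorem 3), defines the adversary, and derives Theorem 1. Section 3 explains the idea behind the reduction, Section 4 discusses the limits of the method, and Section 5 proves the reduction. The two lemmas about the adversary are proved in Appendix A.

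## 2 Detour: Tracking a Persistent Sequence

### 2.1 Connection to Calibration

**Definition 2.** A random bias sequence is *$\varepsilon$-persistent* if, for every $t$ and conditionally on any possible values of $q_1,\dots,q_t$, each of the events

$$\{q_u\ge q_t\text{ for all }u\ge t\}\qquad\text{and}\qquad\{q_u\le q_t\text{ for all }u\ge t\}$$

has probability at least $\varepsilon$.

**Theorem 3.** *If the bias sequence is $\varepsilon$-persistent, then every forecaster satisfies*

$$\mathbb E[\mathrm{calerr}(T)]\ \ge\ \frac\varepsilon2\,\mathbb E[\mathrm{trackerr}(T)].$$

### 2.2 Lower Bounding the Tracking Error

Let $d=\lfloor\log_{18}T\rfloor$, and let $k\in\{0,\dots,d\}$ be a parameter. Let $X$ be the set of strings in $\{0,1\}^d$ with exactly $k$ zeros, and put

$$N:=|X|=\binom dk,\qquad m:=\lceil T/N\rceil,\qquad w:=\frac1{6\sqrt m}.$$

Since $N\le2^d$ and $T\ge18^d$, we have $9^d\le m\le 2T/N$.

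**The scheme.** Draw independent uniform signs in $\{-1,+1\}$: a sign $\sigma_v$ for each binary string $v$ of length at most $d$, and a *hidden sign* $\tau_x$ for each $x\in X$. Define

$$\theta_x:=\frac12+\sum_{j=1}^d x_j\,\sigma_{x_1\cdots x_j}\,3^{-j-1}+\tau_x w. \tag{1}$$

Go through the strings $x\in X$ in increasing lexicographic order. For each one, set $q_t=\theta_x$ for $m$ consecutive steps, called *epoch $x$*. Stop at time $T$, which is reached because $Nm\ge T$.

The bound $m\ge9^d$ gives $w\le\frac12\cdot3^{-d-1}$, so

$$\sum_{l=j+1}^d3^{-l-1}+w\ \le\ \frac12\cdot3^{-j-1}\qquad\text{for }0\le j\le d. \tag{2}$$

The case $j=0$ shows that every bias lies in $[1/3,2/3]$. We need two further properties.

**Lemma 4.** *This bias sequence is $2^{-k}$-persistent.*

**Lemma 5.** *Against this bias sequence, every forecaster has $\mathbb E|q_t-p_t|\ge\frac1{12\sqrt m}$ at every step $t$.*

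### 2.3 Proof of Theorem 1

*Proof of Theorem 1.* Since $\sum_{k=0}^d\binom dk4^{-k}=(5/4)^d$, we can choose $k$ with $4^{-k}N\ge(5/4)^d/(d+1)$. Theorem 3, Lemmas 4 and 5, and the bound $m\le2T/N$ give

$$\mathbb E[\mathrm{calerr}(T)]\ \ge\ \frac{2^{-k}}2\cdot\frac T{12\sqrt m}\ \ge\ \frac{\sqrt{4^{-k}NT}}{24\sqrt2}\ \ge\ \frac1{34}\sqrt{\frac{(5/4)^d}{d+1}\cdot T}.$$

Because $(5/4)^{13}=18.18\ldots>18$, we have $(5/4)^d/(d+1)=\Omega(18^{d/13})=\Omega(T^{1/13})$. The right-hand side is therefore $\Omega(T^{7/13})$. ∎

## 3 Overview of the Proof

To prove Theorem 3, we credit each step with a *gain*. If $q_t\ge p_t$, the gain is the change in the positive part of $\Delta_{p_t}$. Otherwise it is the change in the negative part. A step that builds up error earns a gain, while a step that only covers up old error earns zero. The forecaster cannot cover up more than it has built, so the gains amount to at least half of the tracking error in expectation.

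If the bias never crosses $p_t$ again, the gain of step $t$ can be charged to the final error. This is the counterpart of a preserved sign in [QV21]. By persistence it happens with probability at least $\varepsilon$, independently of the current bit. Together these facts give the factor $\varepsilon/2$.

## 4 Discussion

**The exponent.** The ternary formula (1) wastes some room in exchange for brevity. The unperturbed biases take only $n=2^{d-k}N$ values, and spacing them evenly would replace the requirement $m\ge9^d$ by $m\ge n^2$. This tighter packing, with $k\approx0.15d$, accounts for the exponent $0.54389$ in [DDF+25].

**The role of secrecy.** Lemma 5 uses the fact that the forecaster sees only the bits, as in the model of [QV21]. It fails if $q_t$ is announced before each prediction, a setting covered by the lower bound in [Noa26]. Our argument also concerns only the expected error, as does the main theorem of [QV21], and makes no high-probability claim.

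## 5 Proof of Theorem 3

*Proof.* Write $z^+:=\max(z,0)$. Let $s_t=+1$ if $q_t\ge p_t$, and $s_t=-1$ otherwise. The gain of step $t$ is

$$G_t:=\big(s_t\Delta_{p_t}(t)\big)^+-\big(s_t\Delta_{p_t}(t-1)\big)^+.$$

The history $H_t:=(q_1,\dots,q_t,b_1,\dots,b_{t-1})$ determines $p_t$, $s_t$ and $\Delta_{p_t}(t-1)$. At step $t$, the quantity $s_t\Delta_{p_t}$ changes by $s_t(b_t-p_t)$, whose mean given $H_t$ is $|q_t-p_t|\ge0$. Since $z\mapsto z^+$ is convex and nondecreasing, Jensen's inequality gives

$$\mathbb E[G_t\mid H_t]\ge0. \tag{3}$$

**The gains cover half of the tracking error.** The identity $2z^+=|z|+z$ gives

$$2G_t=\mathrm{calerr}(t)-\mathrm{calerr}(t-1)+s_t(b_t-p_t).$$

Summing over $t$ and taking expectations,

$$2\sum_{t=1}^T\mathbb E[G_t]=\mathbb E[\mathrm{calerr}(T)]+\mathbb E[\mathrm{trackerr}(T)]\ \ge\ \mathbb E[\mathrm{trackerr}(T)]. \tag{4}$$

**Preserved gains telescope.** For $p\in P$, let $t(p)$ be the earliest time $t$ such that $q_t,\dots,q_T$ are either all at least $p$ or all less than $p$. Call step $t$ *preserved* if $t\ge t(p_t)$, and let $I_t$ be the indicator of this event.

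The preserved steps with prediction $p$ share one sign $s$, and from time $t(p)$ on no other step changes $\Delta_p$. Their gains therefore add up to

$$\big(s\Delta_p(T)\big)^+-\big(s\Delta_p(t(p)-1)\big)^+\ \le\ |\Delta_p(T)|.$$

Summing over $p$,

$$\sum_{t=1}^TI_tG_t\ \le\ \mathrm{calerr}(T). \tag{5}$$

**Putting everything together.** Condition on $H_t$. Then $G_t$ is a function of $b_t$, and $I_t$ is a function of $q_{t+1},\dots,q_T$. The bits $b_1,\dots,b_t$ are generated from $q_1,\dots,q_t$ with independent randomness, so they carry no further information about the later biases. Hence $G_t$ and $I_t$ are conditionally independent, and the two events of Definition 2 still have conditional probability at least $\varepsilon$.

If $s_t=+1$, the first of these events implies $I_t=1$. If $s_t=-1$, the second does. Thus $\mathbb E[I_t\mid H_t]\ge\varepsilon$. Applying (5), (3) and (4) in turn,

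$$\mathbb E[\mathrm{calerr}(T)]\ \ge\ \sum_{t=1}^T\mathbb E\Big[\mathbb E[I_t\mid H_t]\,\mathbb E[G_t\mid H_t]\Big]\ \ge\ \varepsilon\sum_{t=1}^T\mathbb E[G_t]\ \ge\ \frac\varepsilon2\,\mathbb E[\mathrm{trackerr}(T)].\qquad∎$$

## A Deferred Proofs from Section 2

*Proof of Lemma 4.* Let step $t$ lie in epoch $x$. For each of the $k$ positions $j$ with $x_j=0$, let $v_j$ be the string $x_1\cdots x_{j-1}1$. Every string of $X$ that begins with $v_j$ comes after $x$. So the $k$ signs $\sigma_{v_j}$ do not appear in $q_1,\dots,q_t$, and they remain independent and uniform given these biases.

Let $x'$ be any later epoch, and let $j$ be the first position where it differs from $x$. Then $x_j=0$ and $x'$ begins with $v_j$. Compare $\theta_{x'}$ and $\theta_x$ using (1). The terms before position $j$ cancel, and position $j$ contributes $\sigma_{v_j}3^{-j-1}$ to $\theta_{x'}-\theta_x$. By (2), all remaining terms together contribute at most $3^{-j-1}$ in absolute value. Hence

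$$\sigma_{v_j}(\theta_{x'}-\theta_x)\ge0.$$

If all $k$ signs are $+1$, no later bias is below $q_t$. If all are $-1$, no later bias is above $q_t$. Each case has conditional probability $2^{-k}$. ∎

The last proof uses Pinsker's inequality [Tsy09, Lemma 2.5]: for distributions $\mu,\nu$ on a finite set,

$$1-\sum_y\min\{\mu(y),\nu(y)\}\le\sqrt{\mathrm{KL}(\mu\,\|\,\nu)/2},\qquad\text{where}\quad\mathrm{KL}(\mu\,\|\,\nu):=\sum_y\mu(y)\ln\frac{\mu(y)}{\nu(y)}.$$

*Proof of Lemma 5.* Let step $t$ lie in epoch $x$. Condition on all signs other than $\tau_x$ and on all bits of earlier epochs. Since $\tau_x$ affects no other epoch, it is still uniform. Thus $q_t=a+\tau_xw$ for a fixed $a$, and $p_t=f(y)$ for a fixed function $f$, where $y$ lists the fewer than $m$ bits already seen in epoch $x$.

Let $\mu_\pm$ be the distribution of $y$ when $\tau_x=\pm1$. It is a product of copies of $\mathrm{Ber}(a\pm w)$. The inequality $\ln z\le z-1$ gives $\mathrm{KL}(\mathrm{Ber}(r)\,\|\,\mathrm{Ber}(r'))\le\frac{(r-r')^2}{r'(1-r')}$. Since KL adds over independent coordinates and $a\pm w\in[1/3,2/3]$,

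$$\mathrm{KL}(\mu_+\,\|\,\mu_-)\ \le\ m\cdot\frac{(2w)^2}{2/9}\ =\ \frac12.$$

Pinsker's inequality now gives $\sum_y\min\{\mu_+(y),\mu_-(y)\}\ge1/2$. The distances from $f(y)$ to $a+w$ and to $a-w$ sum to at least $2w$. So the conditional expectation of $|q_t-p_t|$ is

$$\frac12\sum_y\Big(\mu_+(y)\,|a+w-f(y)|+\mu_-(y)\,|a-w-f(y)|\Big)\ \ge\ w\sum_y\min\{\mu_+(y),\mu_-(y)\}\ \ge\ \frac w2=\frac1{12\sqrt m}.$$

Averaging over the conditioning proves the lemma. ∎
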